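\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\lb}{\bar\lambda_{k+1}}
\newcommand{\ld}{\lambda^\dagger}
\newcommand{\lp}{\lambda^{\rm pre}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\nz}{nz}
\DeclareMathOperator{\prox}{prox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\Large\bf The last iterate of accelerated primal-dual splitting:\\ multiplier selection, Lasso path and false nonzeros}
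\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonergodic rates for accelerated splitting methods are sought because the last iterate is expected to inherit the sparsity or low rank of the solution. We determine when it does, for the three proximal methods of Luo and Zhang. Under quadratic growth, their multipliers converge to the projection of an explicit point onto the dual solution set. Consequently, the last iterate identifies the active manifold when an irrepresentable condition holds strictly, and leaves it for good when that condition fails. For polyhedral problems with a unique penalty path, the last iterate follows this path up to an exponentially small error, while the auxiliary variable and the multiplier converge linearly. For Gaussian sparse and low-rank recovery, we compute the probability of identification exactly. For proportional sparsity, we find the positive fraction of false nonzeros that persist even though basis pursuit succeeds. Finally, with a longer step, we bound the sparsity or rank of every iterate.
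\end{abstract}

\noindent{\bf Keywords:} Separable convex optimization, acceleration, nonergodic rate, multiplier selection, finite identification, irrepresentable condition, linear convergence

\section{Introduction}
Let $f$ and $g$ be proper closed convex functions, and suppose that the problem
\begin{equation}\label{eq:prob}
\min_{u=(x,y)}F(u):=f(x)+g(y)\quad{\rm s.t.}\quad Ku:=Ax+By=b
\end{equation}
has a saddle point. Denote its optimal value by $F^*$, its solution set by $U^*$ and its set of multipliers by $\Lambda^*$. By discretizing a time-rescaled flow, Luo and Zhang \cite[Section 3]{LZ} obtained three proximal splitting methods with
\[
|F(u_k)-F^*|+\nm{Ku_k-b}=O(\theta_k),
\]
where $\theta_k$ is of order $1/k$, or $1/k^2$ under suitable strong convexity. The bound holds for the last iterate $u_k$, which is the output of a proximal step. The reason given for wanting such a bound, in \cite{LZ} as in \cite{LiLin,TZ}, is that averaging destroys sparsity and low rank. The experiments in \cite{LZ} do show sparse iterates.

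In this work, we ask whether the last iterate really acquires the support, or the rank, of the solution. The answer is governed by the \emph{anchor} $a$ and its Euclidean projection onto $\Lambda^*$,
\begin{equation}\label{eq:anchor}
a:=\lambda_0-(Ku_0-b),\qquad \ld:=P_{\Lambda^*}(a).
\end{equation}
Our main theorem says that, under quadratic growth, $\lambda_k\to\ld$. This holds for all three methods, all strong convexity parameters and all initial scaling factors, and the primal solution need not be unique. A projection from outside tends to lie on the relative boundary of $\Lambda^*$, where identification can fail. We draw three consequences.
\begin{itemize}
\item Apart from a borderline case, $u_k$ either stays on the active manifold or stays off it from some index on. The condition that separates the two cases is the irrepresentable condition of the Lasso.
\item For polyhedral problems with a unique penalty path, $u_k=u^*+\theta_kz^*+O(\rho^k)$ with $\rho<1$, where $u^*+\theta z^*$ is that path. The auxiliary variable of the same run converges \emph{linearly} to $u^*$, without restarts.
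\item In Gaussian basis pursuit with proportional sparsity, a positive fraction of the zero coordinates stay nonzero forever. With $n$ unknowns, $s=0.1n$ nonzeros and $0.4n$ measurements, the iterates converge to the signal but keep about $0.89s$ false nonzeros in expectation.
\end{itemize}
We also prove that, in the usual compressed sensing regime and with a longer step than in \cite{LZ}, every iterate has sparsity or rank $O(s)$.

\subsection{Outline}
We finish the introduction by reviewing related work. Section~\ref{sec:methods} recalls the methods and estimates their dissipation. The selection theorem is proved in Section~\ref{sec:select} and applied to the last iterate in Section~\ref{sec:structure}. Section~\ref{sec:recovery} treats sparse and low-rank recovery, and Section~\ref{sec:conclu} lists the cases left open.

\subsection{Brief review of nonergodic methods}
Optimal last-iterate rates for \eqref{eq:prob} are proved in \cite{LiLin,LZ,ST,TD,TZ}. The link between such methods and quadratic penalties is explicit in \cite{TD}. Convergence of the iterates of Nesterov's method with critical parameters was settled in \cite{BFN,JR}, and we borrow their argument in Lemma~\ref{lem:basic}(i). For accelerated augmented Lagrangian methods with differentiable objectives, Bo\c{t} et al.\ \cite{BCN} and He et al.\ \cite{He} proved convergence to \emph{some} saddle point. A prescribed limit is usually obtained by adding a Tikhonov or Halpern term \cite{Halpern}. Sakabe \cite{Sakabe} found a different minimum-norm property, for Nesterov's method on functions that are unbounded below. To our knowledge, the limit of the multiplier has not been determined for any of these nonergodic splitting methods.

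\subsection{State-of-the-art results on identification}
Finite identification under partial smoothness goes back to Hare and Lewis \cite{HL}, and Liang et al.\ \cite{LFP} proved it for primal-dual splitting. These results assume that the limit of the algorithm is nondegenerate, which cannot be checked in advance when $\Lambda^*$ is not a singleton. Fadili et al.\ \cite{FMP} and D\'iaz et al.\ \cite{Diaz} remove this assumption and identify a larger set. That set still depends on the unknown limit, and their results leave open whether the degenerate coordinates vanish. Saoud \cite{Saoud} gives computable sufficient conditions for a Lasso flow, whose multiplier is unique. Our criterion involves only the problem, its primal solution and the anchor, and it also proves \emph{failure} of identification.

\subsection{Regularization path approach}
For exact minimizers of penalized problems, the corresponding theory is known. Support recovery by the Lasso is decided by the condition of Fuchs \cite{Fuchs} and Zhao and Yu \cite{ZY}, which Vaiter et al.\ \cite{VPF} extended to partly smooth functions. When it fails, the minimum-norm multiplier describes the enlarged support \cite{DP,FMP}. The Gaussian thresholds that we meet appear in \cite{CR,Wain}, and the equation for the false positive rate is that of the noiseless Lasso; see \cite{SBC}. What we add is that methods taking a single proximal step per value of $\theta_k$, and designed to solve \eqref{eq:prob} itself, obey the same laws. The estimates of \cite{LZ} cannot show this, because their error $O(\theta_k)$ is as large as the false entries.

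\section{The Methods and Their Dissipation}\label{sec:methods}
\subsection{Preliminaries}
Constraint sets are absorbed into $f$ and $g$. Let $\mu_f,\mu_g\ge0$ be the strong convexity parameters used by the method, and set $M=\diag(\mu_fI,\mu_gI)$. Thus $F-\frac12\nm{\cdot}_M^2$ is convex, where $\nm u_M^2=\dual{Mu,u}$. We write $u=u^\circ+u^+$ for the orthogonal decomposition along the kernel and the range of $M$. For a saddle point $(u^*,\lambda^*)$,
\begin{equation}\label{eq:phi}
\phi(u):=F(u)-F^*+\dual{\lambda^*,Ku-b}\ge\tfrac12\nm{u-u^*}_M^2 .
\end{equation}
The letter $C$ denotes constants that are independent of $k$.

The methods of \cite[Section 3]{LZ} carry parameters $\alpha_k,\theta_k,\gamma_k,\beta_k$. Put $t_k=1/\theta_k$, $h_k=\alpha_k/\theta_k$ and $G_k=t_k\diag(\gamma_kI,\beta_kI)=:\diag(G_k^xI,G_k^yI)$. The parameter equations become
\[
t_0=1,\qquad t_{k+1}=t_k+h_k,\qquad G_{k+1}=G_k+h_kM .
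\]
Collect the two auxiliary variables in $v_k=(v_k^x,v_k^y)$ and let $\Delta_k=v_{k+1}-v_k$. All three methods then read
\begin{subequations}\label{eq:scheme}
\begin{align}
t_{k+1}u_{k+1}&=t_ku_k+h_kv_{k+1},\label{eq:u}\\
G_k\Delta_k&=h_k\big[M(u_{k+1}-v_{k+1})-p_{k+1}-K^\top\lb\big],\quad p_{k+1}\in\partial F(u_{k+1}),\label{eq:v}\\
\lambda_{k+1}&=\lambda_k+h_k(Kv_{k+1}-b),\label{eq:l}\\
\lb&=\lambda_{k+1}-h_kH\Delta_k.\label{eq:lb}
\end{align}
\end{subequations}
The matrix $H$ marks the linearized blocks, whose matrices we assume nonzero:
\begin{itemize}
\item[(S1)] $H=[A\ \ 0]$ and $h_k^2\nm A^2=G_k^x$ (the method tested in \cite{LZ});
\item[(S2)] $H=[0\ \ B]$ and $h_k^2\nm B^2=G_k^y$;
\item[(S3)] $H=K$ and $2h_k^2\big(\nm A^2/G_k^x+\nm B^2/G_k^y\big)=1$.
\end{itemize}
The data $u_0,v_0,\lambda_0$ and $\gamma_0,\beta_0>0$ are arbitrary. In each case
\begin{equation}\label{eq:step}
h_k^2\nm{H\Delta_k}^2\le\nm{\Delta_k}_{G_k}^2,
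\end{equation}
and for (S3) the Cauchy--Schwarz inequality gives an extra factor $1/2$ on the right.

If every linearized block has a positive strong convexity parameter, then $h_k\asymp k$ and $t_k\asymp k^2$. Otherwise $h_k\asymp1$ and $t_k\asymp k$. We call the method \emph{balanced} if $M=0$ or $t_k\asymp k^2$; then $\nm{G_k}\le Ch_k^2$. This excludes only the cases where strong convexity is used without improving the order of $\theta_k$.

Finally, \eqref{eq:u} and \eqref{eq:l} give the conservation law that underlies the feasibility bound in \cite{LZ}:
\begin{equation}\label{eq:cons}
\lambda_k=a+t_k(Ku_k-b).
\end{equation}

\subsection{A single-step analysis}
Dividing the Lyapunov function of \cite{LZ} by $\theta_k$ gives
\[
E_k=E_k(u^*,\lambda^*):=t_k\phi(u_k)+\tfrac12\nm{v_k-u^*}_{G_k}^2+\tfrac12\nm{\lambda_k-\lambda^*}^2,
\]
which is finite for $k\ge1$. We also need
\[
D_k:=F^*-F(u_k)-\dual{p_k,u^*-u_k}-\tfrac12\nm{u_k-u^*}_M^2\ge0 .
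\]
The next estimate is \cite[Lemma 3.1]{LZ}, with three discarded terms retained.

\begin{lem}\label{lem:step}
For \eqref{eq:scheme} with any $h_k>0$ and $E_k<\infty$,
\begin{equation}\label{eq:diss}
\begin{aligned}
E_k-E_{k+1}\ge{}&h_kD_{k+1}+\frac{h_k}2\nm{u_{k+1}-v_{k+1}}_M^2+\frac12\nm{\lb-\lambda_k}^2\\
&+\frac12\big(\nm{\Delta_k}_{G_k}^2-h_k^2\nm{H\Delta_k}^2\big).
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}
Translate so that $u^*=0$, and hence $b=0$. Let $\tilde p=p_{k+1}+K^\top\lambda^*\in\partial\phi(u_{k+1})$. Convexity and \eqref{eq:u} give $t_k[\phi(u_{k+1})-\phi(u_k)]\le h_k\dual{\tilde p,v_{k+1}-u_{k+1}}$. By the definition of $D_{k+1}$,
\[
t_{k+1}\phi(u_{k+1})-t_k\phi(u_k)\le h_k\dual{\tilde p,v_{k+1}}-h_kD_{k+1}-\frac{h_k}2\nm{u_{k+1}}_M^2 .
\]
By \eqref{eq:v}, the second term of $E_k$ changes by
\[
\frac{h_k}2\nm{v_{k+1}}_M^2-\frac12\nm{\Delta_k}_{G_k}^2
+h_k\dual{M(u_{k+1}-v_{k+1})-\tilde p-K^\top(\lb-\lambda^*),v_{k+1}}.
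\]
By \eqref{eq:l} and \eqref{eq:lb}, the third changes by
\[
h_k\dual{Kv_{k+1},\lb-\lambda^*}+\frac{h_k^2}2\nm{H\Delta_k}^2-\frac12\nm{\lb-\lambda_k}^2 .
\]
Adding the three contributions proves \eqref{eq:diss}.
\end{proof}

\begin{lem}\label{lem:basic}
For each of {\rm(S1)--(S3)} and each saddle point, $\{E_k\}_{k\ge1}$ is nonincreasing. Moreover:
\begin{itemize}
\item[\rm(i)] $|F(u_k)-F^*|+\nm{Ku_k-b}\le C/t_k$, and $u_k$ converges to a point of $U^*$;
\item[\rm(ii)] $\nm{\Delta_k^\circ}^2\le C(E_k-E_{k+2})$ for $k\ge1$, so $\sum_k\nm{\Delta_k^\circ}^2<\infty$;
\item[\rm(iii)] $\sum_kh_k\big(\nm{u_{k+1}-u^*}_M^2+\nm{v_{k+1}-u^*}_M^2\big)<\infty$.
\end{itemize}
\end{lem}
\begin{proof}
Monotonicity follows from \eqref{eq:step} and \eqref{eq:diss}.

(i) The sequences $t_k\phi(u_k)$, $v_k$ and $\lambda_k$ are bounded, so \eqref{eq:cons} gives the rate. By \eqref{eq:u}, $u_k$ is a weighted mean of $u_0,v_1,\dots,v_k$. Hence it is bounded, and its cluster points are solutions. Let $u',u''$ be two of them. By \eqref{eq:phi}, $M(u''-u')=0$, so
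\[
E_k(u',\lambda^*)-E_k(u'',\lambda^*)=\dual{G_0(u''-u'),v_k}+{\rm const}.
\]
The left side converges. Therefore the weighted means $\dual{G_0(u''-u'),u_k}$ converge, which forces $u'=u''$.

(ii) For (S3), this follows from the factor $1/2$ in \eqref{eq:step}. By symmetry, it remains to treat (S1). There the last bracket in \eqref{eq:diss} is the sum of the nonnegative terms
\[
G_k^y\nm{\Delta_k^y}^2\qquad\text{and}\qquad G_k^x\nm{\Delta_k^x}^2-h_k^2\nm{A\Delta_k^x}^2 .
\]
The first controls $\Delta_k^y$, which suffices if $\mu_f>0$. If $\mu_f=0$, then $h_k=h$ is constant. Set $r_k=\lb-\lambda_k=h(Av_k^x+Bv_{k+1}^y-b)$. Then
\[
hA\Delta_k^x=r_{k+1}-r_k-hB\Delta_{k+1}^y,
\]
so $h^2\nm{A\Delta_k^x}^2\le C(E_k-E_{k+2})$ by \eqref{eq:diss}. Adding the second nonnegative term bounds $\gamma_0\nm{\Delta_k^x}^2$.

(iii) Let $u^*=0$ and $d=v_{k+1}-u_{k+1}$. Since $u_k=u_{k+1}-(h_k/t_k)d$,
\[
\begin{aligned}
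t_{k+1}\nm{u_{k+1}}_M^2-t_k\nm{u_k}_M^2
&=h_k\nm{u_{k+1}}_M^2+2h_k\dual{Mu_{k+1},d}-\frac{h_k^2}{t_k}\nm d_M^2\\
&\ge\frac{h_k}2\nm{u_{k+1}}_M^2-Ch_k\nm d_M^2 .
\end{aligned}
\]
Here $t_k\nm{u_k}_M^2$ is bounded by \eqref{eq:phi}, and $h_k\nm d_M^2$ is summable by \eqref{eq:diss}. Summation proves the claim for $u_{k+1}$, and then for $v_{k+1}=u_{k+1}+d$.
\end{proof}

\section{Selection of the Multiplier}\label{sec:select}
We use the following growth condition.

\begin{assum}\label{as:qg}
On every bounded set, $\dist^2(u,U^*)\le C\big(|F(u)-F^*|+\nm{Ku-b}\big)$ for some $C$.
\end{assum}

The residual $\nm{Ku-b}$ is not squared, so this is a weak form of quadratic growth. By \eqref{eq:phi}, it holds if $F$ is strongly convex, or if $f$ is strongly convex and $B$ is injective. It also holds whenever $F$ is piecewise linear-quadratic, which covers all the experiments in \cite{LZ}. Indeed, $\phi+\nm{K\cdot-b}^2$ is then convex and piecewise linear-quadratic with minimizers $U^*$, and such functions grow quadratically on bounded sets \cite{Li}. Another sufficient condition is \eqref{eq:sharp} below.

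\begin{thm}\label{thm:select}
Run any of {\rm(S1)--(S3)} under Assumption~\ref{as:qg}, and let $u^*=\lim u_k$. Then
\[
E_k(u^*,\ld)\to0,\qquad\text{where }\ld=P_{\Lambda^*}(a).
\]
In particular, $\lambda_k\to\ld$ and $v_k\to u^*$.
\end{thm}
\begin{proof}
Translate so that $u^*=0$ and $b=0$, and take $\lambda^*=\ld$. Let $\omega_k=h_k/t_{k+1}\asymp1/k$ and $\Omega_N=\sum_{k=1}^N\omega_k$. We call $\Omega_N^{-1}\sum_{k=1}^N\omega_k\epsilon_k$ the \emph{mean} of a sequence $\epsilon_k$, and write $\epsilon_k\approx\epsilon_k'$ if the mean of the difference tends to zero. Since $E_k$ is monotone, it suffices to prove $E_{k+1}\approx0$.

From \eqref{eq:diss}, Lemma~\ref{lem:basic}(iii) and $h_k\asymp h_{k-1}$, we get
\begin{equation}\label{eq:negl}
t_{k+1}\big(D_{k+1}+\|u_k^+\|^2+\|u_{k+1}^+\|^2+\|v_k^+\|^2+\|v_{k+1}^+\|^2\big)\approx0 .
\end{equation}
As $\Delta_k^\circ\to0$, it follows that $\nm{\lambda_{k+1}-\lb}^2\le\nm{\Delta_k}_{G_k}^2\approx0$. Both multiplier sequences are bounded, so the Cauchy--Schwarz inequality yields
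\begin{equation}\label{eq:c}
c_k:=\dual{\lb-\ld,\lambda_{k+1}-a}\approx\|\lambda_{k+1}-\ld\|^2+\ell_k,\qquad \ell_k:=\dual{\lb-\ld,\ld-a}.
\end{equation}
Set $q_{k+1}=p_{k+1}+K^\top\lb-Mu_{k+1}$. Then \eqref{eq:v} becomes
\begin{equation}\label{eq:q}
G_{k+1}v_{k+1}-G_kv_k=-h_kq_{k+1}.
\end{equation}

\emph{Step 1: the mean of $\ell_k$ has a nonnegative lower limit.}
The vectors $w_k=G_kv_k/t_k$ tend to zero, since $\nm{G_kv_k}\le\nm{G_k}^{1/2}\nm{v_k}_{G_k}\le C\sqrt{t_k}$. By \eqref{eq:q},
\[
\omega_kq_{k+1}=w_k-w_{k+1}-\omega_kw_k .
\]
Thus $q_{k+1}\approx0$, and so $p_{k+1}\approx-K^\top\lb$. For every $u$, the subgradient inequality reads
\[
F(u)\ge F^*+\dual{p_{k+1},u}-D_{k+1}-\tfrac12\nm{u_{k+1}}_M^2 .
\]
Take means. Every cluster point $\hat\lambda$ of the means of $\lb$ satisfies $F(u)\ge F^*-\langle K^\top\hat\lambda,u\rangle$ for all $u$, that is, $\hat\lambda\in\Lambda^*$. The projection inequality $\langle\hat\lambda-\ld,\ld-a\rangle\ge0$ proves the claim.

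\emph{Step 2: a virial identity.}
Let $W_k=\dual{G_kv_k,u_k}$. Since $u_{k+1}-u_k=\omega_k(v_{k+1}-u_k)$, \eqref{eq:q} gives
\[
W_{k+1}-W_k=\omega_k\big[\dual{G_kv_k,v_{k+1}-u_k}-t_{k+1}\dual{q_{k+1},u_{k+1}}\big].
\]
This identity holds separately for the $\circ$ and $+$ components. Both parts of $W_k$ are bounded, because $\nm{v_k}_{G_k}$ and, by \eqref{eq:phi}, $\nm{u_k}_{G_k}$ are bounded. Using \eqref{eq:negl}, $\Delta_k^\circ\to0$ and $u_k\to0$, we obtain
\begin{equation}\label{eq:virial}
t_{k+1}\dual{q_{k+1}^+,u_{k+1}^+}\approx0,\qquad
t_{k+1}\dual{q_{k+1},u_{k+1}}\approx\nm{v_{k+1}}_{G_{k+1}}^2 .
\end{equation}

\emph{Step 3: the gap and the multiplier.}
Let $\pi_k$ be the solution nearest to $u_{k+1}$. Then $\pi_k^+=0$, $K\pi_k=0$ and $\phi(\pi_k)=0$. By convexity and \eqref{eq:cons},
\begin{equation}\label{eq:gap}
\begin{aligned}
t_{k+1}\phi(u_{k+1})&\le t_{k+1}\dual{p_{k+1}+K^\top\ld,u_{k+1}-\pi_k}\\
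&=t_{k+1}\dual{q_{k+1}^\circ,u_{k+1}-\pi_k}+t_{k+1}\dual{q_{k+1}^+,u_{k+1}^+}+t_{k+1}\nm{u_{k+1}}_M^2-c_k .
\end{aligned}
\end{equation}
The two middle terms are $\approx0$. For the first, $h_kq_{k+1}^\circ=-G_0\Delta_k^\circ$. Assumption~\ref{as:qg} and Lemma~\ref{lem:basic}(i) give $\nm{u_{k+1}-\pi_k}^2\le C/t_{k+1}\le C\omega_k$. Hence, by Lemma~\ref{lem:basic}(ii),
\[
\sum_{k=1}^N\omega_kt_{k+1}\big|\dual{q_{k+1}^\circ,u_{k+1}-\pi_k}\big|
\le C\sum_{k=1}^N\nm{\Delta_k^\circ}\sqrt{\omega_k}\le C\sqrt{\Omega_N}.
\]
So \eqref{eq:c} and \eqref{eq:gap} show that, for some $\epsilon_k\approx0$,
\[
0\le t_{k+1}\phi(u_{k+1})+\|\lambda_{k+1}-\ld\|^2\le\epsilon_k-\ell_k .
\]
By Step 1, each of $t_{k+1}\phi(u_{k+1})$, $\|\lambda_{k+1}-\ld\|^2$ and $\ell_k$ is $\approx0$. Then $c_k\approx0$ as well.

\emph{Step 4: the auxiliary variable.}
The definitions of $q_{k+1}$ and $D_{k+1}$, together with \eqref{eq:cons}, give
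\[
t_{k+1}\dual{q_{k+1},u_{k+1}}=t_{k+1}\big(\phi(u_{k+1})+D_{k+1}-\tfrac12\nm{u_{k+1}}_M^2\big)+c_k\approx0 .
\]
By \eqref{eq:virial}, $\nm{v_{k+1}}_{G_{k+1}}^2\approx0$. All three terms of $E_{k+1}$ are therefore $\approx0$.
\end{proof}

The theorem determines the leading terms of the errors bounded in \cite{LZ}. It also relates $u_k$ to the penalty function
\[
\Psi_\theta(u):=F(u)+\dual{a,Ku-b}+\frac1{2\theta}\nm{Ku-b}^2 .
\]

\begin{coro}\label{cor:exp}
In the setting of Theorem~\ref{thm:select},
\[
Ku_k-b=\theta_k(\ld-a)+o(\theta_k),\qquad F(u_k)-F^*=-\theta_k\dual{\ld,\ld-a}+o(\theta_k),
\]
and $\Psi_{\theta_k}(u_k)-\inf\Psi_{\theta_k}=o(\theta_k)$. If the method is balanced, then $p_k\to-K^\top\ld$.
\end{coro}
\begin{proof}
The expansions follow from \eqref{eq:cons} and $t_k\phi(u_k)\to0$. Completing the square gives
\[
\Psi_\theta(u)=F^*-\frac\theta2\|\ld-a\|^2+\phi(u)+\frac\theta2\|a+(Ku-b)/\theta-\ld\|^2,
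\]
so $\Psi_{\theta_k}(u_k)-\inf\Psi_{\theta_k}\le\theta_kE_k$. Finally, $\nm{\Delta_k}_{G_k}\to0$, and hence $\lb\to\ld$. If $\nm{G_k}\le Ch_k^2$, then also $G_k\Delta_k/h_k\to0$, and we pass to the limit in \eqref{eq:v}.
\end{proof}

\begin{rem}
Theorem~\ref{thm:select} is a property of the discretization. For $F=0$ and $K=I$, the flow of \cite{LZ} in the time $t=1/\theta$ is the undamped oscillator $G_0\dot v=-\lambda$, $\dot\lambda=v-b$. Its multiplier does not converge unless it starts at equilibrium.
\end{rem}

\section{Structure of the Last Iterate}\label{sec:structure}
\subsection{The partly smooth case}
Let $\mathcal M$ be a $C^2$ manifold through a solution $u^*$, with tangent space $T$ at $u^*$. The function $F$ is \emph{partly smooth} at $u^*$ relative to $\mathcal M$ if its restriction to $\mathcal M$ is $C^2$ near $u^*$, $\aff\partial F(u^*)$ is a translate of $T^\perp$, and $\partial F$ is continuous at $u^*$ relative to $\mathcal M$. Examples are the $\ell_1$ norm with the vectors of fixed support, and the nuclear norm with the matrices of fixed rank \cite{VPF}. For such $F$, \cite[Theorem 5.3]{HL} gives
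\begin{equation}\label{eq:HL}
u_k\to u^*,\quad F(u_k)\to F(u^*),\quad \partial F(u_k)\ni p_k\to p^*\in\ri\partial F(u^*)
\ \Longrightarrow\ u_k\in\mathcal M\text{ for large }k.
\end{equation}

If $K$ is injective on $T$, then
\begin{equation}\label{eq:inj}
\nm z\le C\big(\nm{Kz}+\nm{P_{T^\perp}z}\big)\quad\text{for all }z.
\end{equation}
Suppose also that $-K^\top\lambda^*\in\ri\partial F(u^*)$ for some $\lambda^*$. Then $\phi(u)\ge c\nm{P_{T^\perp}(u-u^*)}$ with $c>0$, and so
\begin{equation}\label{eq:sharp}
\nm{u-u^*}\le C\big(|F(u)-F^*|+\nm{Ku-b}\big).
\end{equation}
In this case the solution is unique and Assumption~\ref{as:qg} holds.

Following \cite{Fuchs,VPF}, where $a=0$, define
\[
\Lambda^{\rm aff}:=\{\lambda:-K^\top\lambda\in\aff\partial F(u^*)\},\qquad \lp:=P_{\Lambda^{\rm aff}}(a).
\]
The set $\Lambda^{\rm aff}$ contains $\Lambda^*$ and is a translate of $(KT)^\perp$. Thus $\lp$ is its only point with $\lp-a\in KT$, and it is found by solving a linear system.

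\begin{thm}\label{thm:crit}
Run a balanced method under Assumption~\ref{as:qg}. Let $F$ be partly smooth at $u^*=\lim u_k$ relative to $\mathcal M$, and suppose that $\mathcal M$ is affine or $K$ is injective on $T$.
\begin{itemize}
\item[\rm(i)] If $-K^\top\lp\in\ri\partial F(u^*)$, then $u_k\in\mathcal M$ for all large $k$.
\item[\rm(ii)] If $-K^\top\lp\notin\partial F(u^*)$, then $u_k\notin\mathcal M$ for all large $k$.
\end{itemize}
If $M=0$ and $K$ is injective on $T$, then Assumption~\ref{as:qg} can be omitted.
\end{thm}
\begin{proof}
In case (i), $\lp\in\Lambda^*\subset\Lambda^{\rm aff}$, so $\ld=\lp$. Apply Corollary~\ref{cor:exp} and \eqref{eq:HL}.

For (ii), suppose that $u_k\in\mathcal M$ along a subsequence, and put $z_k=t_k(u_k-u^*)$. Then $Kz_k=\lambda_k-a$ is bounded. We claim that $P_{T^\perp}z_k\to0$ along the subsequence. This is clear if $\mathcal M$ is affine. Otherwise $\nm{P_{T^\perp}z_k}=o(\nm{z_k})$ by tangency, so $z_k$ is bounded by \eqref{eq:inj}, and the claim follows. In the limit, $\ld-a\in KT$. Hence $\lp=\ld\in\Lambda^*$, a contradiction.

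For the last assertion, Assumption~\ref{as:qg} follows from \eqref{eq:sharp} in case (i). In case (ii), $M=0$ and Lemma~\ref{lem:basic}(ii) give $\Delta_k\to0$, so $p_k+K^\top\lambda_k\to0$. Every cluster point of $\lambda_k$ thus lies in $\Lambda^*$. Repeat the argument with a cluster point along the subsequence in place of $\ld$.
\end{proof}

\begin{rem}
When the primal solution is unique, the alternative does not depend on $\gamma_0$, $\beta_0$, $v_0$ or the choice of balanced method. If the multiplier is unique and nondegenerate, then $\Lambda^{\rm aff}$ is a point and (i) always applies. This is the generic situation for a linear program, which is consistent with the sparse iterates reported in \cite{LZ} for noisy LAD regression. Exact recovery problems are different, because their multipliers are typically not unique.
\end{rem}

\subsection{The polyhedral case}
For polyhedral problems, we can describe the iterates up to an exponentially small error.

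\begin{thm}\label{thm:poly}
Let $F$ be polyhedral and $M=0$. Suppose that $\Psi_\theta$ has a unique minimizer $u(\theta)$ for all small $\theta>0$. Then $u(\theta)=u^*+\theta z^*$ for small $\theta$, with $u^*=\lim u_k$ and $Kz^*=\ld-a$. For each of {\rm(S1)--(S3)}, there is $\rho<1$ such that
\[
\nm{u_k-u(\theta_k)}+\nm{v_k-u^*}+\|\lambda_k-\ld\|\le C\rho^k .
\]
\end{thm}
\begin{proof}
Here $h_k=h$ is constant. Let $\sigma=F'(u^*;\cdot)$, so that $F(u^*+z)=F^*+\sigma(z)$ for $z$ near $0$. Define
\[
V(z):=\sigma(z)+\tfrac12\nm{a+Kz}^2 .
\]
This convex piecewise linear-quadratic function is bounded below, as $\sigma(z)\ge-\langle\ld,Kz\rangle$. It therefore attains its minimum \cite[Corollary 11.16]{RW}. When $\theta z$ is small,
\[
\Psi_\theta(u^*+\theta z)=F^*+\theta\big(V(z)-\tfrac12\nm a^2\big).
\]
So each minimizer of $V$ gives a local, hence global, minimizer of $\Psi_\theta$ for small $\theta$. Thus $V$ has a unique minimizer $z^*$, and $u(\theta)=u^*+\theta z^*$.

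Let $z_k=t_k(u_k-u^*)$. For large $k$, we have $p_k\in\partial\sigma(z_k)$. By \eqref{eq:cons}, \eqref{eq:v} and \eqref{eq:lb},
\[
\eta_k:=p_k+K^\top\lambda_k\in\partial V(z_k),\qquad\nm{\eta_k}\le C\nm{\Delta_{k-1}}\to0 .
\]
The graph of $\partial V$ is a finite union of polyhedra. By Robinson's theorem \cite{Rob}, $\dist(z,(\partial V)^{-1}(0))\le C\nm\eta$ whenever $\eta\in\partial V(z)$ is small enough. Hence
\begin{equation}\label{eq:z}
\nm{z_k-z^*}\le C\nm{\Delta_{k-1}}\quad\text{for large }k.
\end{equation}
In particular, $\ld=a+Kz^*$ by Theorem~\ref{thm:select}. Since $-K^\top\ld\in\partial\sigma(z^*)$ and $\sigma$ is positively homogeneous, $\sigma(z^*)=-\langle\ld,Kz^*\rangle$. With $\lambda^*=\ld$, it follows that
\[
t_k\phi(u_k)+\tfrac12\|\lambda_k-\ld\|^2=V(z_k)-V(z^*)\le\dual{\eta_k,z_k-z^*}\le C\nm{\Delta_{k-1}}^2 .
\]
Moreover, $h(v_k-u^*)=z_k-z_{k-1}$ by \eqref{eq:u}. Using \eqref{eq:z} and Lemma~\ref{lem:basic}(ii), we get
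\[
E_{k+1}\le E_k\le C\big(\nm{\Delta_{k-1}}^2+\nm{\Delta_{k-2}}^2\big)\le C'(E_{k-2}-E_{k+1})
\]
for large $k$. Thus $E_{k+1}\le\frac{C'}{1+C'}E_{k-2}$. So $E_k$ and $\nm{\Delta_k}$ decay geometrically, and \eqref{eq:z} finishes the proof.
\end{proof}

\begin{rem}\label{rem:repair}
If $a\notin\Lambda^*$, then $z^*\ne0$ and $\nm{u_k-u^*}\asymp1/k$. The same run contains a much better output. Set to zero the entries of $v_k$ whose modulus is below $\theta_k$. For large $k$, the resulting vector has exactly the support of $u^*$, and its distance to $u^*$ is $O(\rho^k)$.
\end{rem}

\begin{rem}
The loss of sparsity can be total. Minimize $\nm x_1$ subject to $Ax=e_1$, where $A=[e_1,\,2e_1+e_2,\dots,2e_1+e_n]$, starting from zero data. Then $x^*=a=e_1$ and
\[
V(z)=z_1+\sum_{j\ge2}|z_j|+\tfrac12\nm{e_1+Az}^2 .
\]
Its gradient vanishes at $z^*=(-2n,1,\dots,1)$. The solution has one nonzero entry, but $x_k=e_1+\theta_kz^*+O(\rho^k)$ has $n$ for all large $k$.
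\end{rem}

\section{Sparse and Low-Rank Recovery}\label{sec:recovery}
We now specialize to
\begin{equation}\label{eq:bp}
\min_xf(x)\quad{\rm s.t.}\quad Ax=b:=Ax^\sharp\in\R^m,
\end{equation}
where $f$ is the $\ell_1$ norm on $\R^n$ or the nuclear norm on $\R^{n\times n}$. Let $\nz(x)$ be the number of nonzero entries or the rank, and let $\nm\cdot_\infty$ be the maximum norm or the spectral norm, respectively. Assume $1\le s:=\nz(x^\sharp)<n$. The manifold $\{\nz=s\}$ has, at $x^\sharp$, a tangent space $T\ni x^\sharp$ of dimension $d=s$ or $d=s(2n-s)$. There is $p^\sharp\in T$ with $\|p^\sharp\|^2=s$ such that
\[
Q:=\partial f(x^\sharp)=\{p^\sharp+w:\ w\in T^\perp,\ \nm w_\infty\le1\}.
\]

We run (S1) with no $y$ block, $\mu_f=0$, $x_0=v_0=0$ and $\lambda_0=0$. With $L=\nm A$ and $h=\sqrt{\gamma_0}/L$, its proximal step is
\begin{equation}\label{eq:bpstep}
\lb=\lambda_k+h(Av_k-b),\qquad t_{k+1}x_{k+1}=\prox_{f/L^2}\big(t_kx_k+hv_k-A^\top\lb/L^2\big).
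\end{equation}
The anchor is $a=b$, and $\dual{\lambda,b}=-f(x^\sharp)$ is constant on $\Lambda^{\rm aff}$. Hence, when $x^\sharp$ solves \eqref{eq:bp}, $\lp$ and $\ld$ are the points of minimum norm in $\Lambda^{\rm aff}$ and $\Lambda^*$.

\subsection{The probability of identification}
\begin{thm}\label{thm:prob}
Let $A$ have independent standard Gaussian entries, with $m\ge d$. Then
\[
\mathbb P\big(x_k\to x^\sharp\text{ and }\nz(x_k)=s\text{ for all large }k\big)=\mathbb P\big(s\nm\xi_\infty^2<\chi^2_{m-d+1}\big),
\]
where $\xi$ is standard Gaussian in $\R^{n-s}$, respectively $\R^{(n-s)\times(n-s)}$, and independent of the chi-square variable.
\end{thm}
\begin{proof}
The restrictions $A_T$ and $A_{T^\perp}$ are independent, and $A_T$ is injective almost surely. We have $\lp=-A_T(A_T^\top A_T)^{-1}p^\sharp$. As in \cite{CR}, the inverse Wishart law shows that $\nm\lp^2=\langle p^\sharp,(A_T^\top A_T)^{-1}p^\sharp\rangle$ is distributed as $s/\chi^2_{m-d+1}$. Given $A_T$, the variable $Y=\|A_{T^\perp}^\top\lp\|_\infty$ is distributed as $\nm\lp\nm\xi_\infty$.

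If $Y<1$, then $x^\sharp$ is the unique solution by \eqref{eq:sharp}, and Theorem~\ref{thm:crit}(i) shows that the event occurs. If $Y>1$ and $x_k\to x^\sharp$, then Theorem~\ref{thm:crit}(ii) shows that it does not. Finally, $\mathbb P(Y=1)=0$.
\end{proof}

As $n-s\to\infty$, the probability passes from $0$ to $1$ at $m\sim2s\log(n-s)$ for vectors and at $m\sim s(6n-5s)$ for matrices. For a fixed ratio $s/n\in(1/5,1)$, the second threshold exceeds $n^2$. In that range, even $n^2$ measurements leave the last iterate with the wrong rank.

\subsection{The number of false nonzeros}
Let $Z$ be a standard normal variable. For $\varepsilon\in(0,1)$, define
\[
J(\tau):=\varepsilon(1+\tau^2)+(1-\varepsilon)\,\mathbb E(|Z|-\tau)_+^2,\qquad\tau\ge0 .
\]
This function is strictly convex and tends to infinity. When $s/n\to\varepsilon$, its minimum is the threshold on $m/n$ for the success of basis pursuit \cite{ALMT}.

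\begin{thm}\label{thm:false}
Let $f=\nm\cdot_1$ and let $A$ be standard Gaussian. Suppose that $s/n\to\varepsilon$ and $m/n\to\delta>\min J$, and let $\tau_*$ be the largest root of $J(\tau)=\delta$. Then $\mathbb P(x_k\to x^\sharp)\to1$ as $n\to\infty$. Moreover, uniformly over the indices $j$ with $x_j^\sharp=0$,
\[
\begin{aligned}
\mathbb P(x_{k,j}\ne0\text{ for all large }k)&\to\mathbb P(|Z|>\tau_*),\\
\mathbb P(x_{k,j}=0\text{ for all large }k)&\to\mathbb P(|Z|<\tau_*).
\end{aligned}
\]
\end{thm}
\begin{proof}
Let $S$ be the support of $x^\sharp$, let $A_i$ be the columns of $A$, and fix $j\notin S$. Let $\lambda^{(j)}$ be the point of minimum norm in the set
\[
\{\lambda:\ \dual{A_i,\lambda}=-\operatorname{sign}x_i^\sharp\ \ (i\in S),\quad|\dual{A_i,\lambda}|\le1\ \ (i\notin S,\ i\ne j)\}.
\]
Apply Lemma~\ref{lem:norm} to $A$, and to $A$ with column $j$ deleted. With probability tending to one, $x^\sharp$ is the unique solution and $\lambda^{(j)}$ exists; also $\|\lambda^{(j)}\|\to1/\tau_*$ in probability. Since $\lambda^{(j)}$ is independent of $A_j$, the variable $Y_j=|\langle A_j,\lambda^{(j)}\rangle|$ converges in law to $|Z|/\tau_*$. Its law does not depend on $j$.

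Assume now that $x^\sharp$ is the unique solution. Then $x_k\to x^\sharp$, $\lambda_k\to\ld$ and $p_k\to-A^\top\ld$. If $Y_j<1$, then $\ld=\lambda^{(j)}$. So $|p_{k,j}|<1$, and hence $x_{k,j}=0$, for large $k$.

Conversely, suppose that $x_{k,j}=0$ for infinitely many $k$. For large $k$, convergence of $p_k$ shows that $x_{k,i}\ne0$ implies $\langle A_i,\ld\rangle=-\operatorname{sign}x_{k,i}$. By \eqref{eq:cons}, $\lambda_k=A(x^\sharp+t_k(x_k-x^\sharp))$. Therefore, for infinitely many $k$,
\[
\langle\lambda^{(j)}-\ld,\lambda_k\rangle=t_k\sum_{i\notin S,\ i\ne j}\big(x_{k,i}\langle A_i,\lambda^{(j)}\rangle+|x_{k,i}|\big)\ge0 .
\]
In the limit, $\langle\lambda^{(j)},\ld\rangle\ge\|\ld\|^2$. Since $\|\lambda^{(j)}\|\le\|\ld\|$, we get $\lambda^{(j)}=\ld$, and so $Y_j\le1$. Thus $Y_j>1$ implies $x_{k,j}\ne0$ for all large $k$. Both limits follow.
\end{proof}

The expected number of permanent false nonzeros is therefore $\big((1-\varepsilon)\mathbb P(|Z|>\tau_*)+o(1)\big)n$. For $\varepsilon=0.1$ and $\delta=0.4$, the root $\tau_*$ is about $1.65$, which gives about $0.089n=0.89s$.

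\subsection{A bound for all iterates}
Although the exact structure is usually missed, its size can be controlled from the first step. Let
\[
L_j:=\max\{\nm{Ax}:\ \nm x\le1,\ \nz(x)\le j\}\le\nm A .
\]

\begin{thm}\label{thm:all}
Let $(x^\sharp,\lambda^*)$ be a saddle point of \eqref{eq:bp}, and set $R^2=\gamma_0\|x^\sharp\|^2+\nm{\lambda^*}^2$. Suppose that an integer $N\ge s$ and a number $L$ satisfy
\[
L\ge L_{5N},\qquad N\ge20L^2R^2 .
\]
Run \eqref{eq:bpstep} with this $L$ in place of $\nm A$, so that $\theta_k=L/(L+\sqrt{\gamma_0}\,k)$. Then, for all $k$,
\[
\nz(x_k)\le N,\qquad\nm{Ax_k-b}\le\theta_k(2R+\nm b),\qquad|f(x_k)-f(x^\sharp)|\le\theta_kR(3R+\nm b).
\]
\end{thm}
\begin{proof}
Let $w_{[j]}$ be the $j$-th largest modulus of an entry, or the $j$-th singular value, of $w$, with value $0$ if $j>n$. Then
\begin{equation}\label{eq:top}
\sqrt N\,w_{[N]}\le\max\{\dual{w,x}:\ \nm x\le1,\ \nz(x)\le N\}.
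\end{equation}
Since $f$ is a norm, $\phi(0)=0$ and $E_0=R^2/2$. Assume inductively that $E_k\le E_0$ and $\nz(x_i)\le N$ for $i\le k$. By \eqref{eq:u}, both $v_k$ and $t_kx_k+hv_k$ have $\nz\le2N$. Hence
\[
\nm\lb\le\nm{\lambda^*}+\nm{\lambda_k-\lambda^*}+hL\|v_k-x^\sharp\|\le(1+\sqrt2)R,
\]
and \eqref{eq:top} gives $(A^\top\lb)_{[N]}<1$. By Weyl's inequality, the argument $w$ of the proximal map in \eqref{eq:bpstep} satisfies $w_{[3N]}<1/L^2$. Soft thresholding then gives $\nz(x_{k+1})<3N$.

It follows that $h\Delta_k=t_{k+1}x_{k+1}-(t_kx_k+hv_k)$ has $\nz\le5N$. So \eqref{eq:step} holds at this step, and Lemma~\ref{lem:step} yields $E_{k+1}\le E_0$. Consequently $\sqrt{\gamma_0}\nm{\Delta_k}\le2R$. Applying \eqref{eq:top} to $p_{k+1}=-A^\top\lb-L\sqrt{\gamma_0}\,\Delta_k$, we find
\[
\sqrt N\,(p_{k+1})_{[N]}\le(3+\sqrt2)LR<\sqrt N .
\]
Any subgradient $p$ of $f$ at $x$ has $p_{[j]}=1$ for $j\le\nz(x)$. Thus $\nz(x_{k+1})<N$, which closes the induction. The rates follow from $\nm{\lambda_k}\le2R$, \eqref{eq:cons} and $0\le\phi(x_k)\le\theta_kR^2/2$.
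\end{proof}

\begin{rem}
Suppose that $\nm{Az}\ge\kappa\nm z$ whenever $f'(x^\sharp;z)<0$. Since $f'(x^\sharp;z)\ge-\sqrt s\nm z$, we get $f'(x^\sharp;z)+\kappa^{-1}\sqrt s\nm{Az}\ge0$ for all $z$. So there is a multiplier of norm at most $\sqrt s/\kappa$. For Gaussian $A$, the bounds in \cite{BDDW,CP,CRPW} allow $\kappa=\sqrt m/2$ and $L=2\sqrt m$ with high probability once $m\ge Cs\log(en/s)$, respectively $m\ge Csn$, with an absolute constant $C$. If $\gamma_0\|x^\sharp\|^2\le s/\kappa^2$, then the theorem applies with $N=640s$. The rate then involves $\sqrt m$ in place of $\nm A$.

Sparse iterates were obtained by Xiao and Zhang \cite{XZ} for a double-loop homotopy method, under two-sided restricted eigenvalue bounds. Theorem~\ref{thm:all} needs only an upper restricted bound and a short multiplier. Since \eqref{eq:step} holds along the run, the proofs of the preceding theorems also apply to this longer step.
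\end{rem}

\section{Conclusions and Discussions}\label{sec:conclu}
Under quadratic growth, the proximal methods of \cite{LZ} select the multiplier nearest to their anchor. Their last iterate therefore has the structure of a penalized solution, which can be less sparse than the solution itself. For the polyhedral problems of Theorem~\ref{thm:poly}, the thresholded auxiliary variable of Remark~\ref{rem:repair} has the exact support and converges linearly. Some cases remain open.

\subsection{The growth condition}
Assumption~\ref{as:qg} enters only in Step 3 of the proof of Theorem~\ref{thm:select}. We do not know whether $\lambda_k\to\ld$ for every convex problem with a saddle point.

\subsection{The remaining cases}
Theorem~\ref{thm:crit} does not cover the case where $-K^\top\lp$ lies on the relative boundary of $\partial F(u^*)$. Its part (ii) does not use balance, but our proof of part (i) does. We have not treated the second family in \cite{LZ}, where $x_k$ is an average of proximal outputs, nor the methods of \cite{LiLin,ST}, whose multiplier updates differ from \eqref{eq:l}.

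\appendix
\section{The Norm of the Selected Multiplier}
We use Gordon's min-max inequality in the form of \cite{TOH}. Let $W$ be a standard Gaussian matrix, and let $\xi_1,\xi_2$ be independent standard Gaussian vectors. For compact sets $X,Y$ and continuous $\psi$,
\begin{equation}\label{eq:gordon}
\mathbb P\Big(\min_{X}\max_{Y}\big[\dual{y,Wx}+\psi\big]\le0\Big)
\le2\,\mathbb P\Big(\min_X\max_Y\big[\nm x\dual{\xi_1,y}+\nm y\dual{\xi_2,x}+\psi\big]\le0\Big).
\end{equation}
The following application is of a standard type, and we include it for completeness.

\begin{lem}\label{lem:norm}
In the setting of Theorem~\ref{thm:false}, $x^\sharp$ is the unique solution of \eqref{eq:bp} with probability tending to one. Moreover, $\min\{\nm\lambda:-A^\top\lambda\in Q\}\to1/\tau_*$ in probability.
\end{lem}
\begin{proof}
Let $\sigma=f'(x^\sharp;\cdot)$ be the support function of $Q$. Let $\xi\in\R^n$ and $\zeta\in\R^m$ be independent standard Gaussian vectors. By the law of large numbers, $\nm\zeta^2/n\to\delta$ and $\dist^2(\pm\xi,\tau Q)/n\to J(\tau)$ in probability.

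First take $\tau>0$ with $J(\tau)<\delta$. Apply \eqref{eq:gordon} with $W=A$, two unit spheres and $\psi=\tau\sigma(x)$. The min-max on the right is at least $\nm\zeta-\dist(-\xi,\tau Q)$. Hence, with probability tending to one,
\[
\nm{Az}+\tau\sigma(z)>0\quad\text{for all }z\ne0 .
\]
Taking $z\in\ker A$ shows that $x^\sharp$ is the unique solution. The left side is the support function of the compact convex set $\{A^\top\lambda:\nm\lambda\le1\}+\tau Q$, which must therefore contain $0$. So there is a multiplier of norm at most $1/\tau$.

Next take $\tau>\tau_*$. Apply \eqref{eq:gordon} with $W=A^\top$, $X$ the ball of radius $1/\tau$, $Y$ the unit sphere and $\psi=-\sigma(y)$. Since $Q$ has empty interior, $\max_{\nm y=1}[\dual{w,y}-\sigma(y)]=\dist(w,Q)$ for all $w$. The two min-max values are thus
\[
\min_{\nm\lambda\le1/\tau}\dist(A^\top\lambda,Q)\qquad\text{and}\qquad\min_{0\le r\le1/\tau}\big[\dist(r\xi,Q)-r\nm\zeta\big].
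\]
Divided by $\sqrt n$, the last bracket converges to $r\big(\sqrt{J(1/r)}-\sqrt\delta\big)$, with value $\sqrt\varepsilon$ at $r=0$. The convergence is uniform, because the Lipschitz constants $(\nm\xi+\nm\zeta)/\sqrt n$ are bounded in probability. The limit is continuous and positive on $[0,1/\tau]$. So, with probability tending to one, no multiplier has norm at most $1/\tau$. Letting $\tau\to\tau_*$ from both sides completes the proof.
\end{proof}

\end{document}
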